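# Frank-Wolfe with dual averaging and one sample per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Frank-Wolfe with dual averaging keeps a weighted average of all past gradients, yet its known analysis requires $k^2$ fresh samples at step $k$. We determine what happens with one sample per step and no other change. For smooth convex problems in dimension $d$ with well-conditioned Gaussian noise, the worst-case error after $k$ steps is $\min\{\sqrt{d/k},\,k^{-1/3}\}$, up to logarithmic factors. The second upper bound holds for any noise of bounded variance. So does the first, if the extrapolation step is dropped and the start is randomized. That version also attains the optimal exponent under heavy-tailed noise, without tuning, clipping or variance reduction.

## 1 Introduction

We study the problem

$$\min_{x\in\Omega}\ \{f(x):=\mathbb E_\xi[f(x,\xi)]\},\tag{1}$$

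where $\Omega\subset\mathbb R^d$ is compact and convex and $f$ is smooth and convex. The function is accessed through stochastic gradients, and the set through a linear optimization (LO) oracle. A finite sum $f=\frac1m\sum_{l=1}^m f^l$ is a special case.

Shah [1] proposed Frank-Wolfe with stochastic dual averaging (FW-SDA) for (1). It calls the LO oracle on a weighted average of all the gradients seen so far. Its guarantee uses $k^2$ new samples at step $k$, hence $\mathcal O(\epsilon^{-3})$ samples for accuracy $\epsilon$. Stochastic Frank-Wolfe with no memory has the same guarantee [2]. This raises a question: *if the method already averages all its samples, does it need batches at all?*

The usual argument for removing batches does not apply. It shows that an average over a short window tracks the current gradient. Dual averaging uses the whole history, during which the iterate may cross all of $\Omega$. We show that the method nevertheless converges with batches of size one. In fixed dimension it then needs far fewer than $\epsilon^{-3}$ samples, at the price of one LO call per sample.

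**Contributions:** All results concern the step size and weights of [1], which contain no problem constants.

- On every run, the method satisfies an error bound for all averaging windows simultaneously (Theorem 5). This gives the dimension-free rate $k^{-1/3}$. For finite sums visited cyclically it gives $\mathcal O(m/k)$, without the table of $m$ gradients used by the incremental method of [1].

- Without extrapolation and from a random start, the error is $\mathcal O((d\log k/k)^{1-1/p})$ whenever the noise has a bounded $p$-th moment, $1<p\le2$ (Theorem 7). This holds in every norm and needs no regularity of the individual samples. The exponent is optimal.

- FW-SDA itself, with its extrapolation and its usual start, has error $\tilde{\mathcal O}(\sqrt{d/k})$ when the samples are smooth in mean square and the noise has a Gaussian component (Theorem 9).

- These rates are attained, up to logarithms, by a quadratic on a simplex with additive Gaussian noise (Theorem 11). The worst-case sample complexity is therefore $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-3}\})$.

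**Related Work:** For the Frank-Wolfe method see [3, 4]. Its deterministic dual averaging versions were studied by Lan [5], with extrapolation, and by Nesterov [6] and Li, Sadeghi and Giannakis [7], without it.

Among one-sample methods that pass an average of past stochastic gradients to the LO oracle, the best rate we know on general convex sets is the $k^{-1/3}$ of Mokhtari, Hassani and Karbasi [8]. Their averaging weight is of order $k^{-2/3}$, on a faster time scale than the step size. Under a $p$-th moment bound, Chayti and Fakhouri [9] obtain the exponent $(p-1)/(2p-1)$, with weights depending on $p$. Theorem 5 recovers these exponents with a single schedule. Theorem 7 improves them to $1/2$ and $(p-1)/p$ in every fixed dimension.

Other projection-free methods do reach $\mathcal O(\epsilon^{-2})$ samples under bounded variance, with no dependence on $d$. They use either a tuned Euclidean regularizer [10, 11], or variance reduction, which needs smooth samples and more than one gradient's worth of information per sample [12]. Theorem 7 uses neither.

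Our proofs borrow several ideas. Lemma 4(b) extends the be-the-leader inequality of [13]. Controlling selection bias by mutual information is due to Russo and Zou [14]. Controlling the influence of one step by an entropy increment is the entropy method for random walks, and Lemma 1 is a version of an inequality used in [15]. Volume preservation by alternating learning dynamics appears in [16, 17]. The lower bound combines the sparsity example of [4] with the observation that a leader perturbed by a random walk changes rarely [18].

## 2 Background

This section recalls the scheme and collects three probabilistic tools.

### 2.1 Frank-Wolfe with dual averaging

Let $\mathrm{LO}(g)$ be a fixed measurable selection from $\operatorname{argmin}_{w\in\Omega}\langle g,w\rangle$. Let $\xi_1,\xi_2,\dots$ be i.i.d. samples.

---

**Algorithm 1** One-sample Frank-Wolfe with dual averaging

**Input:** $z_0\in\Omega$, $\theta\in\{0,1\}$, $\alpha_k=\frac2{k+1}$.

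**Initialize:** $g_1=\nabla f(z_0,\xi_1)$, $w_1=\mathrm{LO}(g_1)$, $x_1=w_1$.

**For** $k=2,3,\dots$ **do:**

1. $z_{k-1}=x_{k-1}+\theta\alpha_k(w_{k-1}-x_{k-1})$.
2. $g_k=(1-\alpha_k)g_{k-1}+\alpha_k\nabla f(z_{k-1},\xi_k)$.
3. $w_k=\mathrm{LO}(g_k)$.
4. $x_k=(1-\alpha_k)x_{k-1}+\alpha_kw_k$.

---

For $\theta=1$ this is FW-SDA with batch size one. For $\theta=0$ it is the scheme of [6, 7] run on stochastic gradients.

We call the initialization above the *standard start*. A *random start* makes two changes. An independent uniform vector from the dual-norm ball of radius $\rho>0$ is added to $g_1$ before $w_1$ is computed. Also, $x_1$ is an independent uniform point of a ball of radius $r>0$ contained in $\Omega$. If $\Omega$ has empty interior, one works in its affine hull.

### 2.2 Entropy

We write $h$ for differential entropy and $I$ for mutual information, with natural logarithms. We use their standard properties [19], including $I(S;\eta)=h(S)-h(S\mid\eta)$.

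A *shear* is a map $(X,G)\mapsto(X,G+F(X))$ or $(X,G)\mapsto(X+F(G),G)$ with $F$ measurable. It is a bijection that preserves Lebesgue measure by Fubini's theorem, so it preserves entropy.

Let $Y$ be a random vector in $\mathbb R^d$. For a norm with unit ball $K$, comparison with the density proportional to $e^{-d\|y\|/a}$ gives

$$\mathbb E\|Y\|\le a\ \Longrightarrow\ h(Y)\le\log\operatorname{vol}(K)+d\log(ea).\tag{2}$$

For the Euclidean norm and any $t>0$, comparison with a Gaussian gives

$$h(Y)\le\frac d2\log(2\pi t)+\frac{\mathbb E\|Y\|^2}{2t}.\tag{3}$$

Throughout, $p\in(1,2]$ and $q=1-1/p$.

**Lemma 1.** *Let $\eta'$ have the law of $\eta$ and be independent of $S$. Suppose that $\mathbb E\varphi(S,\eta')=0$, and that $\mathbb E|\varphi(S,\eta)|^p$ and $\mathbb E|\varphi(S,\eta')|^p$ are at most $a^p$. Then*

$$|\mathbb E\varphi(S,\eta)|\le2a\,I(S;\eta)^q.$$

*Proof.* Let $u,v$ be densities of $(S,\eta)$ and $(S,\eta')$ with respect to a common measure. Hölder's inequality gives

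$$\Big|\int\varphi\,(u-v)\Big|\le(2a^p)^{1/p}\Big(\int\Big|\frac{u-v}{u+v}\Big|^{1/q}(u+v)\Big)^q.$$

Since $1/q\ge2$, the last integral is at most

$$\int\frac{(u-v)^2}{u+v}\le2\int(\sqrt u-\sqrt v)^2\le2\int u\log\frac uv=2I(S;\eta).\qquad\blacksquare$$

**Lemma 2.** *Let $V,U,R$ be square-integrable random vectors in Euclidean $\mathbb R^d$, with $h(V,U)$ finite. Let $\gamma\sim\mathcal N(0,tI_d)$ be independent of $(V,U,R)$. Then*

$$h(V,U+R+\gamma)\ge h(V,U)-\frac{\mathbb E\|R\|^2}{2t}.$$

*Proof.* We have $h(R+\gamma\mid V,U)\ge h(\gamma)$. Hence

$$\begin{aligned}h(V,U)+h(\gamma)&\le h(V,U,R+\gamma)=h(V,U+R+\gamma,R+\gamma)\\&\le h(V,U+R+\gamma)+h(R+\gamma).\end{aligned}$$

By (3), $h(R+\gamma)\le h(\gamma)+\mathbb E\|R\|^2/(2t)$. $\blacksquare$

### 2.3 The margin of a perturbed leader

**Lemma 3.** *Let $a_1,\dots,a_J\in\mathbb R^n$ be unit vectors with pairwise inner products at most $1/2$. Let $c_1,\dots,c_J\in\mathbb R$ and $Z\sim\mathcal N(0,I_n)$. With probability at least $3/4$, one of the numbers $c_j+\langle Z,a_j\rangle$ lies below all the others by at least $1/(16\sqrt n)$.*

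*Proof.* Partition $\mathbb R^n$ into sets $C_j$ on which index $j$ attains the minimum. Put $\lambda=1/(8\sqrt n)$. On $C_j-\lambda a_j$, index $j$ wins by at least $\lambda/2$. These translates are therefore disjoint. Their total Gaussian measure is

$$\sum_j\mathbb E\big[\mathbf 1_{C_j}(Z)\,e^{\lambda\langle Z,a_j\rangle-\lambda^2/2}\big]\ge\mathbb E\,e^{-\lambda\|Z\|-\lambda^2/2}\ge e^{-1/8-1/128}>\frac34,$$

by Jensen's inequality. $\blacksquare$

## 3 The convergence rates

We assume that $f$ is convex with $L$-Lipschitz gradient and that $\Omega$ has diameter at most $D$. Norms are Euclidean except in Section 3.2. The oracle is jointly measurable, and its error is $\delta(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$.

**Assumption 1:** For all $x\in\Omega$, $\mathbb E\,\delta(x,\xi)=0$ and $\mathbb E\|\delta(x,\xi)\|^p\le\sigma^p$.

Fix a minimizer $x^*$ and put

$$\Delta_k=f(x_k)-f(x^*),\qquad\mu_k=\nabla f(z_{k-1}),\qquad v_k=w_k-x^*.$$

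Let $\delta_k$ be the error in the $k$-th gradient, with $\delta_1=g_1-\mu_1$. Let $\omega=f(x_1)-f(w_1)$, which is zero for the standard start. Set $B_k=k(k+1)/2$, $X_k=B_kx_k$ and $G_k=B_kg_k$. For $k\ge2$ the updates become

$$G_k=G_{k-1}+k(\mu_k+\delta_k),\qquad X_k=X_{k-1}+kw_k.\tag{4}$$

We set $G_k=0$ for $k\le0$, so that the first identity also holds for $k=1$.

### 3.1 A dimension-free bound

For an integer $s\ge1$, used only in the analysis, define the window ending at $i$, its weight, and its average noise:

$$W_i=\{j\ge1:i-s<j\le i\},\qquad b_i=\sum_{j\in W_i}j,\qquad\bar\delta_i=\frac1{b_i}\sum_{j\in W_i}j\delta_j.$$

Note that $b_i\ge|W_i|(i+1)/2$. Part (b) below says that, in total, the points $w_i$ satisfy the inequality they would satisfy had the LO oracle been called on the window average.

**Lemma 4.** *For either $\theta$, either start, arbitrary errors $\delta_i$, and all $k,s\ge1$:*

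*(a)* $\displaystyle B_k\Delta_k\le\omega+kLD^2+\sum_{i=1}^ki\langle\mu_i,v_i\rangle$;

*(b)* $\displaystyle\sum_{i=1}^ki\Big\langle\frac{G_i-G_{i-s}}{b_i},v_i\Big\rangle\le0$.

*Proof.* (a) Let $l_i(x)=f(z_{i-1})+\langle\mu_i,x-z_{i-1}\rangle$. Convexity gives $l_i\le f$, and hence $l_i(w_i)\le f(x^*)+\langle\mu_i,v_i\rangle$. We have $\|x_i-z_{i-1}\|\le\alpha_iD$ and $B_i\alpha_i^2\le2$. So for $i\ge2$, smoothness gives

$$B_if(x_i)\le B_il_i(x_i)+LD^2=B_{i-1}l_i(x_{i-1})+i\,l_i(w_i)+LD^2.$$

Thus $B_i\Delta_i\le B_{i-1}\Delta_{i-1}+i\langle\mu_i,v_i\rangle+LD^2$. Likewise $\Delta_1\le\omega+\langle\mu_1,v_1\rangle+LD^2$. Summing proves (a).

(b) Let $\psi(G)=\min_{w\in\Omega}\langle G,w-x^*\rangle$. Then $\psi\le0$, $\psi(0)=0$ and $\psi(G_i)=\langle G_i,v_i\rangle$. For every $n$,

$$\sum_{i=1}^n\langle G_i-G_{i-s},v_i\rangle\le\sum_{i=1}^n\big(\psi(G_i)-\psi(G_{i-s})\big)=\sum_{i\in W_n}\psi(G_i)\le0.$$

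The ratio $i/b_i$ equals $2/(i+1)$ for $i\le s$, and $\big(s-\frac{s(s-1)}{2i}\big)^{-1}$ for $i\ge s$. It is positive and nonincreasing, so summation by parts proves (b). $\blacksquare$

Taking $s=1$ in Lemma 4 gives an inequality used in the next two subsections:

$$B_k\Delta_k\le\omega+kLD^2-\sum_{i=1}^ki\langle\delta_i,v_i\rangle.\tag{5}$$

**Theorem 5.** *For either $\theta$, either start, arbitrary errors, and all $k,s\ge1$,*

$$\Delta_k\le\frac{\omega}{B_k}+\frac{14sLD^2}k+\frac D{B_k}\sum_{i=1}^ki\|\bar\delta_i\|.\tag{6}$$

*Under Assumption 1 and the standard start,*

$$\mathbb E\Delta_k\le\min_{1\le s\le k}\Big\{\frac{14sLD^2}k+\frac{4\sigma D}{s^q}\Big\}=\mathcal O\big(k^{-\frac{p-1}{2p-1}}\big).\tag{7}$$

*For $p=2$ this is at most $14LD^2/k+18(\sigma^2LD^4/k)^{1/3}+4\sigma D/\sqrt k$.*

*Proof.* For $j\le i$, the point $x_i$ is a convex combination of points of $\Omega$ in which $x_j$ has weight $B_j/B_i$. Hence $\|x_i-x_j\|\le2D(i-j)/(i+1)$, and

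$$\|z_{i-1}-z_{j-1}\|\le D\Big(\alpha_i+\alpha_j+\frac{2(i-j)}{i+1}\Big).$$

Since $\sum_{j\in W_i}j\alpha_j\le2|W_i|\le4b_i/(i+1)$, it follows that

$$\frac1{b_i}\sum_{j\in W_i}j\|z_{i-1}-z_{j-1}\|\le\frac{(2s+4)D}{i+1}\le\frac{6sD}{i+1}.\tag{8}$$

Therefore

$$\Big\|\mu_i-\frac{G_i-G_{i-s}}{b_i}\Big\|\le\frac{6sLD}{i+1}+\|\bar\delta_i\|.$$

Both parts of Lemma 4 now give $B_k\Delta_k\le\omega+7skLD^2+D\sum_ii\|\bar\delta_i\|$, which implies (6).

The gradient of $\|\cdot\|^p/p$ is $(p-1)$-Hölder with constant at most $2$ [20]. Thus $\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+2\|v\|^p$. Applying this successively to the martingale differences $j\delta_j/b_i$ gives

$$\mathbb E\|\bar\delta_i\|^p\le2\sigma^p\sum_{j\in W_i}(j/b_i)^p\le2\sigma^p(2/|W_i|)^{p-1}.$$

For $i,s\le k$ we obtain $i\,\mathbb E\|\bar\delta_i\|\le2\sigma i\min(i,s)^{-q}\le2\sigma ks^{-q}$. This proves the inequality in (7). The stated rates follow by taking $s=\min\{k,\lceil(\sigma k/(LD))^{1/(1+q)}\rceil\}$, or $s=1$ if $\sigma=0$. $\blacksquare$

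**Corollary 6.** *Let $f=\frac1m\sum_lf^l$, where each $\nabla f^l$ is $L$-Lipschitz and $\|\nabla f^l-\nabla f\|\le\sigma$ on $\Omega$. Run Algorithm 1 from the standard start, using one component per step in cyclic order. Then*

$$\Delta_k\le\frac{m(38LD^2+2\sigma D)}k.$$

*Proof.* Take $s=m$. For $i\ge m$, the window $W_i$ contains each component once. Evaluate all of its errors at $z_{i-1}$ instead of $z_{j-1}$. By (8), this changes $\bar\delta_i$ by at most $12mLD/(i+1)$. The new errors sum to zero, so their weights $j$ may be replaced by $j-i$. Hence

$$\|\bar\delta_i\|\le\frac{m(12LD+\sigma)}{i+1}.$$

For $i<m$ the same bound follows from $\|\bar\delta_i\|\le\sigma$. Now apply (6). $\blacksquare$

### 3.2 The optimal exponent from a random start

By (5), a sample hurts only through its correlation with the LO output of the same step. For $\theta=0$ each step preserves volume, so such a correlation forces the entropy of the state to grow. The state stays in a region of polynomial size, which limits the total growth to $\mathcal O(d\log k)$.

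In this subsection the norm is arbitrary. Gradients and noise are measured in the dual norm.

**Theorem 7.** *Let $\theta=0$, use a random start, and suppose Assumption 1 holds. Then*

$$\mathbb E\Delta_k\le\frac{2LD^2}k+4\sigma D\Big(\frac{d\Lambda_k}k\Big)^{1-1/p}+\frac{\mathbb E\omega+(\sigma+\rho)D}{B_k},$$

*where $\Lambda_k=\log\dfrac{ek^4D(LD+\sigma+\rho)}{r\rho}$.*

*Proof.* Let $S_i=(X_i,G_i)$, and extend the oracle by zero outside $\Omega$. For $i\ge2$ and fixed $\xi_i$, the map $S_{i-1}\mapsto S_i$ is the composition of the shears

$$G\leftarrow G+i\nabla f(X/B_{i-1},\xi_i),\qquad X\leftarrow X+i\,\mathrm{LO}(G/B_i).$$

The density of $S_1$ is bounded, so the density of every $S_i$ has the same bound. First moments are finite, so all these entropies are finite. Since $\xi_i$ is independent of $S_{i-1}$, we have $h(S_i\mid\xi_i)=h(S_{i-1})$. Thus

$$I_i:=I(S_i;\xi_i)=h(S_i)-h(S_{i-1}).$$

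Let $K,K_*$ be the primal and dual unit balls. The random start gives

$$h(S_1)\ge\log\operatorname{vol}(rK)+\log\operatorname{vol}(\rho K_*).$$

The vector $X_k$ lies in a fixed ball of radius $B_kD$, and

$$\mathbb E\|G_k-B_k\nabla f(x^*)\|_*\le B_k(LD+\sigma+\rho).$$

Subadditivity, (2) and $B_k\le k^2$ now yield

$$\sum_{i=2}^kI_i=h(S_k)-h(S_1)\le d\Lambda_k.\tag{9}$$

Both $w_i=\mathrm{LO}(G_i/B_i)$ and $x_{i-1}=(X_i-iw_i)/B_{i-1}$ are functions of $S_i$. We may therefore define

$$\varphi(S_i,\xi)=\langle\delta(x_{i-1},\xi),v_i\rangle.$$

For an independent sample $\xi$, this has mean zero and $p$-th moment at most $(\sigma D)^p$. The moment bound also holds for $\xi=\xi_i$, because $\|v_i\|\le D$ and $\xi_i$ is independent of $x_{i-1}$. Lemma 1 gives $|\mathbb E\langle\delta_i,v_i\rangle|\le2\sigma DI_i^q$. By concavity and (9),

$$\sum_{i=2}^ki\,|\mathbb E\langle\delta_i,v_i\rangle|\le2\sigma Dk^2(d\Lambda_k/k)^q.$$

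The term $i=1$ is at most $(\sigma+\rho)D$. Substitute into (5) and divide by $B_k\ge k^2/2$. $\blacksquare$

**Remark 8.** No method has a better exponent than $1-1/p$ under Assumption 1, even for linear $f$ on an interval [21]. The radii $r$ and $\rho$ can be very small, since shrinking them affects the main term only through the logarithm.

### 3.3 FW-SDA from the standard start

The preceding proof fails for FW-SDA in two places. Extrapolation makes the query point depend on $G$, so a step need not be injective. Also, the standard start has no joint density. A Gaussian component in the noise overcomes both difficulties.

**Assumption 2:** The oracle returns $\nabla f(x,\xi)+\tau N$, where $\tau>0$ and $N\sim\mathcal N(0,I_d)$ is drawn independently at each call. For all $x,y\in\Omega$, we have $\mathbb E\,\delta(x,\xi)=0$ and

$$\mathbb E\|\delta(x,\xi)\|^2+d\tau^2\le\sigma^2,\qquad\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2.$$

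**Theorem 9.** *Under Assumption 2, for either $\theta$ and the standard start,*

$$\mathbb E\Delta_k\le9\sigma D\sqrt{\frac{d\Lambda_k'}k}+\frac{56\,\sigma}\tau\cdot\frac{LD^2}k,\qquad\Lambda_k'=\log\frac{3k^4(LD+\sigma)}\tau.$$

*Proof.* Let $\zeta$ be uniform on the ball of radius $D$ about the origin and independent of the run. It is used only in the analysis. Set $S_i=(X_i+\zeta,G_i)$, and let $\tilde x_i$ be the projection of $(X_i+\zeta)/B_i$ onto $\Omega$. For $i\ge2$,

$$\|\tilde x_{i-1}-z_{i-1}\|\le D/B_{i-1}+\alpha_iD\le4D/i.\tag{10}$$

For every $j\ge1$, independence of $\zeta$ and of the latest Gaussian term gives

$$h(S_j)\ge h(\zeta)+\tfrac d2\log(2\pi e\tau^2).$$

On the other hand, $X_k+\zeta$ lies in a fixed ball of radius $(B_k+1)D$, and $\mathbb E\|G_k-B_k\nabla f(x^*)\|^2\le B_k^2(LD+\sigma)^2$. By (3),

$$h(S_k)\le h(\zeta)+d\log(B_k+1)+\tfrac d2\log\big(2\pi eB_k^2(LD+\sigma)^2\big).$$

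All these entropies are thus finite, and

$$h(S_k)-h(S_j)\le d\Lambda_k'\qquad(1\le j\le k).\tag{11}$$

Write the Gaussian term of call $i$ as $\gamma_i+\gamma_i'$, with independent $\mathcal N(0,\frac{\tau^2}2I_d)$ summands. Put $\eta_i=(\xi_i,\gamma_i)$ and $I_i=I(S_i;\eta_i)$.

*Claim:* For $i\ge2$,

$$I_i\le h(S_i)-h(S_{i-1})+\frac{16L^2D^2}{i^2\tau^2}.$$

*Proof of the claim:* Let $R_i=i\big(\nabla f(z_{i-1},\xi_i)-\nabla f(\tilde x_{i-1},\xi_i)\big)$. By (10), $\mathbb E\|R_i\|^2\le16L^2D^2$. We have

$$G_i=(G_{i-1}+R_i+i\gamma_i')+i\big(\nabla f(\tilde x_{i-1},\xi_i)+\gamma_i\big).$$

So for fixed $\eta_i$, the state $S_i$ is the image of $(X_{i-1}+\zeta,\ G_{i-1}+R_i+i\gamma_i')$ under two shears. Conditioning on $\eta_i$ does not change the law of $S_{i-1}$, and leaves $\gamma_i'$ independent of $(S_{i-1},R_i)$. Apply Lemma 2 with $t=i^2\tau^2/2$ and average over $\eta_i$. This gives $h(S_i\mid\eta_i)\ge h(S_{i-1})-16L^2D^2/(i^2\tau^2)$, which proves the claim.

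By the claim and (11),

$$\sum_{i=j+1}^kI_i\le d\Lambda_k'+\frac{16L^2D^2}{j\tau^2}\qquad(1\le j<k).$$

Multiply by $j$ and sum over $j$. The coefficient of $I_i$ becomes $B_{i-1}\ge i^2/4$, so

$$\sum_{i=2}^ki^2I_i\le2k^2d\Lambda_k'+\frac{64kL^2D^2}{\tau^2}.$$

The Cauchy-Schwarz inequality then gives

$$\sum_{i=2}^ki\sqrt{I_i}\le k^{3/2}\sqrt{2d\Lambda_k'}+\frac{8kLD}\tau.\tag{12}$$

As before, $\tilde x_{i-1}$ and $v_i$ are functions of $S_i$. Apply Lemma 1, with $p=2$ and $a=\sqrt2\sigma D$, to

$$\varphi\big(S_i,(\xi,\gamma)\big)=\langle\delta(\tilde x_{i-1},\xi)+2\gamma,\,v_i\rangle.$$

By symmetry, $\mathbb E\langle\gamma_i',v_i\rangle=\mathbb E\langle\gamma_i,v_i\rangle$. Centering does not increase second moments, so (10) also gives $\mathbb E\|\delta(z_{i-1},\xi_i)-\delta(\tilde x_{i-1},\xi_i)\|\le4LD/i$. Since $\delta_i=\delta(z_{i-1},\xi_i)+\gamma_i+\gamma_i'$, we conclude that

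$$|\mathbb E\langle\delta_i,v_i\rangle|\le2\sqrt2\,\sigma D\sqrt{I_i}+4LD^2/i\qquad(i\ge2).$$

Together with (5) and (12), this gives

$$B_k\mathbb E\Delta_k\le5kLD^2+\sigma D+4\sigma Dk^{3/2}\sqrt{d\Lambda_k'}+16\sqrt2\,\frac\sigma\tau\,kLD^2.$$

Divide by $B_k\ge\max\{k,k^2/2\}$, and use $\sigma\ge\tau$ and $d\Lambda_k'\ge1$. $\blacksquare$

**Remark 10.** If the samples are smooth in mean square and have bounded variance, the user can supply the Gaussian term. Any fixed $\tau>0$ gives the rate $\sqrt{\log k/k}$.

### 3.4 A matching lower bound

**Theorem 11.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $L,D,\sigma>0$ and*

$$d_0\le d\le\min\{k,\ (kL^2D^2/\sigma^2)^{1/3}\}.$$

*Then there exist a simplex $\Omega\subset\mathbb R^d$ of diameter at most $D$, a convex $L$-smooth quadratic $f$, and additive Gaussian noise satisfying Assumption 2 with $\tau=\sigma/(2\sqrt d)$, such that for either $\theta$ and either start,*

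$$\mathbb E\Delta_k\ge\frac{c\,\sigma D}{\log^4d}\sqrt{\frac dk}.$$

In the example, the minimizer gives equal weight to all vertices. The noise makes the algorithm choose the same vertex many times in a row, so the weights in $x_k$ are uneven.

*Proof.* Let $J=d+1$ and $n=\lceil16\log J\rceil$. Choose unit vectors $a_1,\dots,a_J\in\mathbb R^n$ with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $e^{-n/8}\le J^{-2}$. Set

$$H=\Big\lceil\frac{80k}J\Big\rceil,\qquad s=2^{22}n^2H,\qquad\kappa=\frac{k\sqrt s}{64n},\qquad\ell=\frac\kappa{16s^2}.$$

Since $d\le k$, we have $H\le82k/J$. For $d_0$ large enough, $s\le k/4$, $n\le J$ and $k\ge20$.

We first work in $\mathbb R^n\times\mathbb R^J$, writing $y(x)$ for the second block of $x$. Let

$$\pi_j=(a_j,e_j),\qquad\Omega=\operatorname{conv}\{\pi_1,\dots,\pi_J\},\qquad f(x)=\frac\ell2\|y(x)\|^2.$$

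Then $\Omega$ is a $d$-simplex of diameter at most $\sqrt6$, and $\min_\Omega f=\ell/(2J)$. The oracle noise at call $i$ is $(N_i/\sqrt n,\ N_i'/\sqrt J)$, with independent standard Gaussian blocks. Its second moment is $2$.

The LO oracle minimizes the score $Q_j(i)=\langle G_i,\pi_j\rangle$, and

$$Q_j(i)=Q_j(i-1)+i\ell\,y_j(z_{i-1})+i\langle\delta_i,\pi_j\rangle.\tag{13}$$

Put $Y_j(i)=B_iy_j(x_i)$. This is nondecreasing in $i$, and increases by $i$ at each step $i\ge2$ with $w_i=\pi_j$.

*Claim:* Fix an integer $t\in[k/2,3k/4]$. With probability at least $1/2$, $w_t$ is a vertex $\pi_j$ with $Y_j(k)\ge kH/2$.

*Proof of the claim:* In the next two displays the sums run over $t-s<i\le t$. Write

$$Q_j(t)=c_j+\langle V,a_j\rangle+r_j,\qquad V=\sum_i\frac{iN_i}{\sqrt n},$$

where

$$c_j=Q_j(t-s)+\sum_ii\Big(\ell y_j(x_{t-s})+\frac{N_{i,j}'}{\sqrt J}\Big),\qquad r_j=\ell\sum_ii\big(y_j(z_{i-1})-y_j(x_{t-s})\big).$$

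Each $z_{i-1}$ here is a convex combination of points of $\Omega$ in which $x_{t-s}$ has weight at least $B_{t-s}/B_i\ge1-2s/(i+1)$. Hence $|r_j|\le2\ell s^2=\kappa/8$.

The vector $V$ is independent of $(c_j)_j$. Its coordinates are i.i.d. centered Gaussians with standard deviation at least $\frac k4\sqrt{s/n}$. By Lemma 3, with probability at least $3/4$ some index $j$ minimizes $c_j+\langle V,a_j\rangle$ with margin $\kappa$. On this event $Q_j(t)$ is smallest with margin $3\kappa/4$, so $w_t=\pi_j$.

By Doob's maximal inequality,

$$\mathbb P\Big(\max_{t<t'\le t+H}\Big\|\sum_{i=t+1}^{t'}i\delta_i\Big\|>\frac\kappa{10}\Big)\le\frac{200k^2H}{\kappa^2}<\frac14.$$

Thus, with probability at least $1/2$, the margin holds and this maximum is at most $\kappa/10$. On that event, suppose that $Y_j(k)<kH/2$. For $t<i\le t+H$ we then have

$$y_j(z_{i-1})\le\frac{Y_j(k)}{B_t}+\alpha_i\le\frac{8H}k.$$

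Over these steps the gradient term in (13) raises $Q_j$ by at most $8\ell H^2\le\kappa/8$, and it lowers no other score. The noise changes each score difference by at most $\sqrt6\kappa/10<\kappa/4$. So $\pi_j$ remains the unique minimizer for all $H$ steps. This gives $Y_j(k)\ge kH/2$, a contradiction, and the claim follows.

Call $t$ *good* if the event in the claim occurs. There are at least $k/5$ integers in $[k/2,3k/4]$, so the expected number of good times is at least $k/10$. Moreover,

$$\sum_jY_j(k)^2\ge\sum_jY_j(k)\sum_{t\text{ good}:\ w_t=\pi_j}t\ \ge\ \frac{k^2H}4\,\#\{t\text{ good}\}.$$

Using $B_k\le k^2$, we get $\mathbb E\|y(x_k)\|^2\ge H/(40k)\ge2/J$. Therefore

$$\mathbb E\Delta_k\ge\frac\ell{2J}=\frac k{2048\,nJs^{3/2}}\ge\frac{c'}{n^4}\sqrt{\frac Jk}\tag{14}$$

for an absolute constant $c'>0$.

It remains to normalize. Identify the affine hull of $\Omega$ isometrically with $\mathbb R^d$, and project gradients and noise onto its direction space. Score differences do not change. The noise covariance has trace at most $2$ and smallest eigenvalue at least $1/J$.

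Now multiply lengths by $D/\sqrt6$, and gradients and noise by $\sigma/\sqrt2$. The iteration commutes with these scalings. The covariance has trace at most $\sigma^2$ and smallest eigenvalue at least $\sigma^2/(4d)$. The smoothness constant is at most

$$\frac{\sqrt3\,\sigma\ell}D\le\frac{\sigma d^{3/2}}{D\sqrt k}\le L.$$

So Assumption 2 holds with the stated $\tau$. The error in (14) is multiplied by $\sigma D/\sqrt{12}$, which proves the theorem. $\blacksquare$

**Corollary 12.** *Fix $L,D,\sigma>0$. Let $\mathcal E(d,k)$ be the supremum of $\mathbb E\Delta_k$ for one-sample FW-SDA over all problems of dimension $d'\le d$ satisfying Assumption 2 with $\tau\ge\sigma/(2\sqrt{d'})$. There are $c_1,c_2,k_0>0$, depending only on $L,D,\sigma$, such that for $d\ge d_0$ and $k\ge k_0$,*

$$\frac{c_1}{\log^4k}\min\Big\{\sqrt{\frac dk},\ k^{-1/3}\Big\}\le\mathcal E(d,k)\le c_2\min\Big\{\sqrt{\frac{d\log k}k},\ k^{-1/3}\Big\}.$$

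*Proof.* Theorem 5 gives the upper bound $k^{-1/3}$. The other upper bound matters only for $d\le k$. There it follows from Theorem 9, since $\sigma/\tau\le2\sqrt d$ and $\Lambda_k'=\mathcal O(\log k)$. For the lower bound, apply Theorem 11 in dimension $\min\{d,\lfloor(kL^2D^2/\sigma^2)^{1/3}\rfloor\}$. $\blacksquare$

**Remark 13.** Theorem 11 concerns Algorithm 1 and does not apply to the methods of [10–12]. We have not determined the exact logarithmic factors. We also do not know whether the bound $\tilde{\mathcal O}(\sqrt{d/k})$ holds from the standard start when the noise is degenerate. Theorem 5 still applies in that case.
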